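# Core-Sets for Balls That Adapt to the Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every finite set $P\subset\mathbb R^d$ has an $\epsilon$-core-set of size $\lceil 1/\epsilon\rceil$ for its smallest enclosing ball, and the regular simplex needs that many points. We prove a stronger theorem that depends on the shape of $P$. Scale the enclosing radius to 1, and let $m_h$ be the greatest length of a sequence in $P$ in which each point is farther than $h$ from the affine hull of its predecessors. Then a single $\epsilon$-core-set has at most $\lceil1/\epsilon\rceil$ points, and also fewer than $2m_h+h^2/\epsilon$ for every $0<h<1$. Among bounds that depend only on $\epsilon$ and on upper bounds for the $m_h$, this is optimal within a factor 12.

For sets within distance $w$ of a $j$-flat, with $j\ge1$ and $0<w\le1$ fixed and $d$ unrestricted, the worst-case size is $(1+o(1))w^2/\epsilon$. For sets whose Kolmogorov widths decay as $j^{-\alpha}$, it is $\Theta(\epsilon^{-1/(1+2\alpha)})$. An algorithm that knows none of these parameters attains the bounds up to a constant factor. It uses $O(1/\epsilon)$ passes over $P$ and exact smallest-ball computations on $O(1/\epsilon)$ points.

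## 1 Introduction

Let $P\subset\mathbb R^d$ be a set of $n\ge2$ points whose smallest enclosing ball has radius $R$, and let $0<\epsilon<1$. A nonempty $S\subseteq P$ is an *$\epsilon$-core-set* if all of $P$ lies within $(1+\epsilon)R$ of the center of the smallest ball enclosing $S$. Bădoiu, Har-Peled and Indyk [BHI] found core-sets of size $O(1/\epsilon^2)$. Bădoiu and Clarkson [BC1] reduced the size to $\lceil2/\epsilon\rceil$, and Kumar, Mitchell and Yıldırım [KMY] independently obtained $O(1/\epsilon)$. Bădoiu and Clarkson [BC2] then proved the bound $\lceil1/\epsilon\rceil$ and showed that a regular simplex attains it. If only the radius is to be approximated, about half as many points suffice [BK, KS].

So no better bound in terms of $\epsilon$ alone is possible. The other general bound, $d+1$, gives nothing once a low-dimensional set is slightly perturbed in a space of high dimension. We prove a theorem that contains both bounds and determines what happens between them.

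For $0<h<1$, call a sequence of points of $P$ *$h$-independent* if each term after the first is at distance more than $hR$ from the affine hull of the earlier terms. Let $m_h=m_h(P)$ be the greatest length of such a sequence. It is non-increasing in $h$, and $2\le m_h\le d+1$. One may regard $m_h-1$ as the dimension of $P$ at resolution $h$. We show that there is an $\epsilon$-core-set of size at most

$$K(P,\epsilon)\equiv\min\Big\{\lceil1/\epsilon\rceil,\ \inf_{0<h<1}\big(2m_h+h^2/\epsilon\big)\Big\}.$$

Conversely, for every $P$ and $\epsilon$, some set $Q$ with $m_h(Q)\le m_h(P)$ for all $h$ needs $K(P,\epsilon)/12$ points. Our core-set also satisfies the following bounds.

- If $P$ is within $wR$ of a $j$-flat, where $w>0$, the size is at most $j+\lceil w/\epsilon\rceil$. The case $j=0$, $w=1$ is the theorem of [BC2].
- For fixed $j\ge1$ and $0<w\le 1$, this improves to $(1+o(1))w^2/\epsilon$ as $\epsilon\to0$.
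- If $P$ is within $O((j+1)^{-\alpha})R$ of a $j$-flat for every $j$, the size is $O(\epsilon^{-1/(1+2\alpha)})$.
- If $P$ is covered by $O(h^{-D})$ sets of diameter $hR$ for every $h$, the size is $O(\epsilon^{-D/(D+2)})$.

The leading constant in the second bound and the exponents in the last two are optimal in the worst case. To our knowledge, the best previous dimension-free bound in each case was $\lceil1/\epsilon\rceil$.

We add far points as in [BHI, BC1], and we remove points by looking at the nearest facet of a simplex as in [BC2]. The new ingredient is a potential that charges each chosen point according to its distance from the affine hull of the points before it. The quantity $m_h$ is an affine relative of the eluder dimension [RV], and our estimates of it follow the analysis of greedy reduced bases in [DPW].

Covering numbers and spectral decay are already known to give sparser convex combinations that approximate a prescribed point [M, HOL]. A core-set asks for more, because its weights cannot be chosen and its center must be close to every point of $P$. Indeed, we show that the natural guess $O(j+w^2/\epsilon)$ for sets near a $j$-flat is false.

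Section 2 proves the core-set bound and Section 3 gives the algorithm. Section 4 contains the lower bounds, and Section 5 treats the special classes above.

## 2 Adaptive core-sets for 1-centers

Write $B(T)$ for the smallest ball containing $T$, and $c_T$ and $r_T$ for its center and radius. If $z=\sum y_pp$ is a convex combination, then for every point $u$,

$$\sum y_p\|p-u\|^2=\sum y_p\|p-z\|^2+\|z-u\|^2.\tag{2.1}$$

The first statement of the next lemma is standard; see [GIV, BC1] for its equivalent half-space form. The other two follow from (2.1).

**Lemma 2.1.** *The center $c_T$ is a convex combination of the points of $T$ on the boundary of $B(T)$. For every $z$, one of these points has squared distance at least $r_T^2+\|z-c_T\|^2$ from $z$. In particular, removing points interior to $B(T)$ does not change the ball.*

**Theorem 2.1.** *There is an $\epsilon$-core-set $S\subseteq P$ with the following properties. For every $0<h<1$,*

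$$|S|<2m_h+h^2/\epsilon.\tag{a}$$

*For every $j\ge0$ and $w>0$ such that $P$ lies within distance $wR$ of a $j$-flat, and every $0<h<1$,*

$$|S|\le j+\lceil w/\epsilon\rceil,\tag{b}$$

$$|S|\le m_h+j+\lceil hw/\epsilon\rceil.\tag{c}$$

*In particular, $|S|\le K(P,\epsilon)$.*

We first define the potential. Scale $P$ so that $R\le1$, and fix $\eta>0$. From now on $S=(p_1,\dots,p_k)$ is a nonempty *sequence* of affinely independent points of $P$. Its *heights* are

$$H_1\equiv1,\qquad H_i\equiv\min\{1,\ \operatorname{dist}(p_i,\operatorname{aff}(p_1,\dots,p_{i-1}))\}\quad(i\ge2).$$

Its *price* and *potential* are

$$\Pi(S)\equiv\sum_{i=1}^k\frac{\eta^2}{H_i^2},\qquad \Psi(S)\equiv r_S^2-\Pi(S).$$

Deleting a term cannot lower the height of any other term. So deleting $p_i$ lowers the price by at least $\eta^2/H_i^2$.

Call $S$ *reduced* if $k=1$, or if every deletion of one term strictly lowers $\Psi$. Reduced sequences are short.

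**Lemma 2.2.** *If $S$ is reduced, then all its points are on the boundary of $B(S)$, and (a), (b), (c) hold with $\eta$ in place of $\epsilon$.*

*Proof.* This is clear for $k=1$, so let $k\ge2$. Since $S$ is reduced,

$$r_S^2-r_{S\setminus p_i}^2>\eta^2/H_i^2\quad\text{for all }i.$$

By Lemma 2.1, no $p_i$ is interior to $B(S)$. Let $z=\sum y_pp$ be a convex combination of $S\setminus p_i$. Applying (2.1) with $u=c_{S\setminus p_i}$ and then with $u=c_S$ gives

$$r_{S\setminus p_i}^2\ge\sum y_p\|p-z\|^2=r_S^2-\|z-c_S\|^2.$$

Therefore

$$\|z-c_S\|>\eta/H_i\quad\text{for all }z\in\operatorname{conv}(S\setminus p_i).\tag{2.2}$$

In particular, all weights in the convex combination $c_S=\sum_{p\in S}x_pp$ are positive.

Fix $0<h\le1$ and let $L\equiv\{p_i:H_i\le h\}$. If $h=1$, then $L=S$. If $h<1$, the terms outside $L$ form an $h$-independent sequence, so $|S|\le m_h+|L|$. It therefore suffices to prove

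$$|L|<m_h+h^2/\eta\quad(h<1),\qquad |L|\le j+\lceil hw/\eta\rceil\quad(h\le1).\tag{2.3}$$

Both are clear if $|L|\le1$, so assume $|L|\ge2$.

Put $W\equiv\sum_{p\in L}x_p\le1$ and $o\equiv\sum_{p\in L}x_pp/W$. If $p\in L$ and $z\in\operatorname{conv}(L\setminus p)$, then $c_S+W(z-o)$ lies in $\operatorname{conv}(S\setminus p)$. By (2.2), $\|z-o\|>\eta/h$. Hence the closed ball in $\operatorname{aff}L$ with center $o$ and radius $\eta/h$ lies in the relative interior of the simplex $\operatorname{conv}L$.

Let $\lambda_p$ be the barycentric coordinate of $p$ on $\operatorname{aff}L$, and let $\nu_p$ be its gradient. Each $\lambda_p$ is positive on that ball, so $\lambda_p(o)>(\eta/h)\|\nu_p\|$. The coordinates sum to 1, so

$$\sum_{p\in L}\|\nu_p\|<h/\eta.\tag{2.4}$$

Now $1/\|\nu_p\|$ is the distance from $p$ to $\operatorname{aff}(L\setminus p)$. By (2.4), this distance is at most $h$ for fewer than $h^2/\eta$ points. The other points of $L$, in any order, are $h$-independent. This proves the first part of (2.3).

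For the second part, let $F$ be the $j$-flat and pick $f\in F$. Let $U$ be the space of vectors parallel to $\operatorname{aff}L$ and orthogonal to $F$, and let $\pi$ be the orthogonal projection onto $U$. Then $\dim U\ge|L|-1-j$, and $\|\pi(p-f)\|\le w$ for all $p\in P$. Differentiating $z-f=\sum_{p\in L}\lambda_p(z)(p-f)$ in a direction $u\in U$ gives $u=\sum_{p\in L}\langle\nu_p,u\rangle(p-f)$. Take the inner product with $u$ and sum over an orthonormal basis of $U$. By (2.4),

$$|L|-1-j\le\dim U=\sum_{p\in L}\langle\nu_p,\pi(p-f)\rangle<hw/\eta.$$

The left side is an integer, so the second part of (2.3) follows. ∎

The next lemma says that a far point either moves the center a long way, or has large height and hence low price.

**Lemma 2.3.** *Suppose all points of $S$ are on the boundary of $B(S)$, and $q\in P$ has $g\equiv\|q-c_S\|^2-r_S^2>0$. Form $S^+$ by deleting the terms of $S$ interior to $B(S\cup\{q\})$ and appending $q$. Then $S^+$ is affinely independent, and $\Delta\equiv\|c_{S^+}-c_S\|$ satisfies*

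$$r_{S^+}^2-r_S^2\ge\Delta^2,\qquad \Delta\ge\|q-c_S\|-R,\qquad \Delta\ge g/4,$$

$$\Pi(S^+)\le\Pi(S)+\eta^2\max\{1,\,4\Delta^2/g^2\}.$$

*Proof.* By Lemma 2.1, $q$ is on the boundary of $B(S\cup\{q\})$, and this ball equals $B(S^+)$. Its radius is positive, so the set $T$ of surviving terms of $S$ is nonempty. The first inequality is Lemma 2.1 for $S$ with $z=c_{S^+}$. The second is the triangle inequality.

The function

$$z\mapsto\big(\|z-c_S\|^2-r_S^2\big)-\big(\|z-c_{S^+}\|^2-r_{S^+}^2\big)$$

is affine, with gradient of length $2\Delta$. It vanishes on $T$ and equals $g$ at $q$. So $\Delta>0$ and

$$\operatorname{dist}(q,\operatorname{aff}T)\ge g/(2\Delta).$$

This gives affine independence. It also gives the price bound, since the heights of the terms in $T$ do not decrease. Finally, the distance is at most $2R\le2$, so $\Delta\ge g/4$. ∎

*Proof of Theorem 2.1.* Scale so that $R=1$ and take $\eta=\epsilon$. Among the finitely many sequences that maximize $\Psi$, let $S$ be a shortest one. It is reduced, so Lemma 2.2 gives (a), (b) and (c).

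Suppose some $q\in P$ has $\|q-c_S\|>1+\epsilon$. In Lemma 2.3 we then have $g>2\epsilon$ and $\Delta>\epsilon$. Thus

$$\Pi(S^+)-\Pi(S)\le\epsilon^2\max\{1,4\Delta^2/g^2\}<\Delta^2\le r_{S^+}^2-r_S^2.$$

So $\Psi(S^+)>\Psi(S)$, a contradiction. ∎

## 3 Simple algorithm for the core-set

Local search on $\Psi$ finds a core-set that is almost as small. Pick any $p_1\in P$, and scale so that the farthest point from $p_1$ is at distance 1. Then $1/2\le R\le1$. Set $\eta\equiv\epsilon/32$ and $S\leftarrow(p_1)$, and repeat the following round.

1. Find the point $q\in P$ farthest from $c_S$. If $\|q-c_S\|\le(1+\epsilon)r_S$, return $S$.
2. Set $S\leftarrow S^+$, as in Lemma 2.3.
3. While $S$ is not reduced, delete a term whose deletion does not lower $\Psi$.

The stopping test uses $r_S\le R$. So the output has the stronger property that $B(S)$, expanded by the factor $1+\epsilon$, contains $P$.

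**Theorem 3.1.** *The algorithm stops after $O(1/\epsilon)$ rounds, and its output satisfies (a), (b), (c) with $\epsilon/32$ in place of $\epsilon$. It uses $O(dn/\epsilon)+(1/\epsilon)^{O(1)}$ arithmetic operations, plus $O(1/\epsilon^2)$ exact smallest-ball computations, each on $O(1/\epsilon)$ points given by their inner products.*

*Proof.* Each round starts with a reduced sequence, so Lemma 2.2 gives the size bounds. It also gives $|S|\le\lceil1/\eta\rceil+1$ at all times.

Let $u\equiv R^2-r_S^2$. Consider a round that does not stop, and put $\rho\equiv\|q-c_S\|\ge R$. Then $g=\rho^2-r_S^2\ge u$, and

$$g>\rho^2\big(1-(1+\epsilon)^{-2}\big)\ge3\epsilon/16=6\eta.$$

Let $\gamma$ be the increase of $r_S^2$ in step 2. By Lemma 2.3, $\gamma\ge\Delta^2\ge g^2/16$, and the price rises by at most

$$\frac{16\eta^2\Delta^2}{g^2}\le\gamma\,\phi(u),\qquad\text{where }\ \phi(u)\equiv\frac{16\eta^2}{\max\{u,6\eta\}^2}\le\frac49.$$

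We claim that $\Pi\le6\eta$ at all times. Let $\Phi(u)\equiv\int_0^u\phi$, so that $0\le\Phi\le16\eta/3$. Step 2 does not increase $\Pi+\Phi(u)$, because $\phi$ is non-increasing and so $\Phi(u)-\Phi(u-\gamma)\ge\gamma\phi(u)$. A deletion in step 3 does not increase it either, because $\Pi$ falls by at least as much as $u$ rises, and $\phi\le1$. Initially $\Pi+\Phi(u)\le\eta^2+16\eta/3\le6\eta$, which proves the claim.

Now let $E\equiv R^2-\Psi=u+\Pi>0$. At the start of a round that does not stop, $E\le u+6\eta\le2g$. The round lowers $E$ by at least

$$\gamma/2\ge g^2/32\ge\max\{E^2/128,\ \eta^2\}.$$

So $1/E$ grows by at least $1/128$ per round, and $E\le\eta$ after $\lceil128/\eta\rceil$ rounds. At most $1/\eta$ complete rounds can follow.

In each round, forming $c_S$, finding $q$ and computing the inner products of $q$ with $S$ take $O(dn)$ operations. Heights and radii depend only on these inner products. There are no more deletions than insertions, so the condition in step 3 is tested $O(1/\epsilon)$ times in all. Each test computes $O(1/\epsilon)$ balls. ∎

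## 4 Lower bounds

The basic example consists of two small copies of the simplex used in [BC2]. For $m\ge2$ and $0<h\le1$, let $v_1,\dots,v_m$ be unit vectors forming a regular simplex in $\mathbb R^{m-1}$, and put

$$Q(m,h)\equiv\{(\pm\sqrt{1-h^2},\ hv_i):1\le i\le m\}\subset\mathbb R^m.$$

This set has enclosing radius 1 and lies within distance $h$ of a line. It is the union of two sets of diameter at most $2h$.

**Lemma 4.1.** *If $m\le\lceil h^2/\epsilon\rceil$, then every $\epsilon$-core-set of $Q(m,h)$ has at least $m$ points.*

*Proof.* A subset with fewer than $m$ points misses some index $i$ altogether. Its center is $(t,hz)$, where $z$ is a convex combination of the $v_l$ with $l\ne i$. So

$$\|v_i-z\|\ge\langle v_i,v_i-z\rangle=1+\frac1{m-1}.$$

One of the two points with index $i$ therefore has squared distance from the center at least

$$1-h^2+h^2\Big(1+\frac1{m-1}\Big)^2\ge\Big(1+\frac{h^2}{m-1}\Big)^2>(1+\epsilon)^2.\qquad∎$$

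**Theorem 4.1.** *For every $P$ and $\epsilon$ there is a set $Q$, with $m_h(Q)\le m_h(P)$ for all $0<h<1$, such that every $\epsilon$-core-set of $Q$ has at least $K(P,\epsilon)/12$ points.*

*Proof.* Write $K\equiv K(P,\epsilon)$. If $K\le12$, let $Q$ consist of two points. Otherwise put $h_0\equiv\sqrt{\epsilon K/3}$. Since $K<2/\epsilon$, we have $h_0<1$. So $K\le2m_{h_0}(P)+K/3$, that is, $m_{h_0}(P)\ge K/3$.

Take $m\equiv\lceil K/12\rceil$ and $Q\equiv Q(m,h_0/2)$. By Lemma 4.1, every $\epsilon$-core-set of $Q$ has at least $m$ points. For $h\ge h_0$, an $h$-independent sequence has at most one point in each half of $Q$, so $m_h(Q)\le2\le m_h(P)$. For $h<h_0$, we have $m_h(Q)\le m+1\le K/3\le m_h(P)$. ∎

Lemma 4.1 suggests that $O(j+w^2/\epsilon)$ points might suffice for sets within $wR$ of a $j$-flat. This fails already for $j=3$ and $w^2=\epsilon$.

**Theorem 4.2.** *For every sufficiently small $\epsilon$ there is a set of enclosing radius 1, within distance $\sqrt\epsilon$ of a 3-flat, all of whose $\epsilon$-core-sets have $\Omega(\log\log(1/\epsilon))$ points.*

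*Proof.* Put $w\equiv\sqrt\epsilon$. For an integer $N\ge2$, let $x_0\equiv1$, and for $i\ge1$ let

$$x_i\equiv(200N)^{-2\cdot3^i},\qquad t_i\equiv(2N)^{-i}.$$

Take the largest $N$ for which $w\le x_N/4$. Then $N=\Omega(\log\log(1/\epsilon))$. Define vectors in $\mathbb R^2\times\mathbb R^N$ by

$$v_i\equiv w\,(1/x_i,\ t_i/x_i,\ e_i)\quad(1\le i\le N),\qquad v_0\equiv-\sum_{i=1}^Nx_iv_i.$$

All have length at most $1/2$. Let $P$ consist of the unit vectors $q\equiv(-1,0)$ and $p_i\equiv(\sqrt{1-\|v_i\|^2},\,v_i)$ for $0\le i\le N$. For some $x>0$,

$$xq+\sum_{i=0}^Nx_ip_i=0.\tag{4.1}$$

So $B(P)$ is the unit ball. Also, $P$ is within $w$ of the span of the first three coordinates. We show that the only $\epsilon$-core-set is $P$ itself.

Let $S$ be an $\epsilon$-core-set and $c\equiv c_S$. Write $c=yq+\sum y_ip_i$ as a convex combination supported on $S$. Since $(1+\epsilon)^2\le1+3\epsilon$, Lemma 2.1 gives $\|c\|\le\sqrt3\,w$, and expanding $\|p-c\|^2$ gives

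$$\langle p,c\rangle\ge-3\epsilon/2\quad(p\in P).$$

By Lemma 2.1 and (2.1), $r_S^2=1-\|c\|^2$. Therefore

$$\langle p,c\rangle\ge\|c\|^2\quad(p\in S).$$

If $q\notin S$, the first coordinate of $c$ is at least $\sqrt3/2$, which is too large. So $q\in S$. That coordinate lies between $-1/3$ and $2\sum y_i-1$, so $\sum y_i\ge1/3$. If $p_0\notin S$, the second coordinate is then at least $w/(3x_1)>\sqrt3\,w$. So $p_0\in S$.

Suppose $\ell\ge1$ is the least index with $p_\ell\notin S$. The inner product of (4.1) with $c$ gives

$$\|c\|^2\le\frac{3\epsilon}2\sum_{i=\ell}^Nx_i\le w^2\delta^2,\qquad\text{where }\delta\equiv\sqrt{3x_\ell}.$$

Without its first coordinate, $c$ equals $\sum_{i=1}^Nz_iv_i$, where $z_i\equiv y_i-y_0x_i$. The last $N$ coordinates show that $|z_i|\le\delta$. Hence $y_0\ge1/3-2x_1-N\delta\ge1/4$. Subtracting $t_{\ell+1}$ times the second coordinate of $c$ from the third, and dividing by $w$, we get

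$$-2\delta\le\sum_{i=1}^N\frac{z_i}{x_i}(t_i-t_{\ell+1}).$$

A term with $i<\ell$ is at most $\delta/x_i$. The term with $i=\ell$ equals $-y_0(t_\ell-t_{\ell+1})$. A term with $i>\ell$ is at most $y_0t_{\ell+1}$, since $z_i/x_i\ge-y_0$ and $0<t_i\le t_{\ell+1}$. So the terms with $i\ge\ell$ sum to at most $-y_0(t_\ell-Nt_{\ell+1})\le-t_\ell/8$. It follows that

$$t_\ell\le8\delta\Big(2+\sum_{1\le i<\ell}\frac1{x_i}\Big)\le32\,\delta\,x_\ell^{-1/3}<56\,x_\ell^{1/6}.$$

But $x_\ell^{1/6}\le(200N)^{-\ell}\le t_\ell/100$, a contradiction. ∎

## 5 Core-sets for nearly flat sets

Let $w_j$ be the least $w$ such that $P$ lies within $wR$ of some $j$-flat. These are the affine Kolmogorov widths of $P$ relative to $R$, and $w_0=1$. In the lower bounds below, the dimension may grow as $\epsilon\to0$.

**Corollary 5.1.** *Let $S$ be the core-set of Theorem 2.1.*

1. *If $j\ge1$, $0<w\le1$ and $w_j\le w$, then for every $0<\beta\le1$,*
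$$|S|\le(1+\beta)\frac{w^2}\epsilon+O\Big(\frac j\beta\log\frac2{\beta w}\Big).$$
*Some such sets need $\lceil w^2/\epsilon\rceil$ points.*
2. *Fix $\alpha>0$ and $A\ge1$. If $w_j\le A(j+1)^{-\alpha}$ for all $j$, then $|S|=O(\epsilon^{-1/(1+2\alpha)})$. Some such sets need $\lfloor\epsilon^{-1/(1+2\alpha)}\rfloor$ points.*
3. *Fix $D>0$ and $A\ge2^{D+1}$. If for every $0<h<1$ the set $P$ is a union of at most $Ah^{-D}$ sets of diameter at most $hR$, then $|S|<(2A+1)\epsilon^{-D/(D+2)}$. Some such sets need $\lfloor\epsilon^{-D/(D+2)}\rfloor$ points.*

*Proof.* Let $R=1$. We bound $m_h$ by an affine version of the determinant argument in [DPW]. Let $p_0,\dots,p_m$ be $h$-independent, with $m\ge1$ and centroid $\bar p$. Let $s_1\ge\dots\ge s_m$ be the nonzero singular values of the matrix with columns $p_i-\bar p$. Then

$$h^{2m}<(m+1)\prod_{l=1}^ms_l^2,\qquad\sum_{l>j}s_l^2\le(m+1)w_j^2\quad(j\ge0).\tag{5.1}$$

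For the first inequality, factor the matrix as $YC$, where $Y$ has columns $p_1-p_0,\dots,p_m-p_0$. Gram–Schmidt gives $\det(Y^TY)>h^{2m}$, and $CC^T=I-\mathbf 1\mathbf 1^T/(m+1)$ has determinant $1/(m+1)$. The second inequality holds because its left side is the least possible sum of squared distances from the $p_i$ to a $j$-flat.

For part 1, put $h\equiv(1+\beta)w$. If $h\ge1$, then $w\le(1+\beta)w^2$ and (b) suffices. Otherwise we use (c), and must bound $m_h$. Suppose $m>j$ and put $\mu\equiv(m+1)/j$. Apply the arithmetic–geometric mean inequality separately to the first $j$ values $s_l^2$ and to the rest. By (5.1),

$$h^{2m}<(m+1)\,\mu^j\Big(\frac{(m+1)w^2}{m-j}\Big)^{m-j}\le(e\mu)^j\mu^je^{j+1}w^{2m-2j}.$$

Thus $(1+\beta)^m<(5\mu/w)^j$. Since $m\ge\mu j/2$ and $\ln(1+\beta)\ge\beta/2$, we get $\beta\mu/4<\ln(5\mu/w)$. Hence $\mu=O(\beta^{-1}\log(2/(\beta w)))$, as required.

For part 2, use (5.1) with $j=\lfloor l/2\rfloor$ to get

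$$s_l^2\le\frac{(m+1)w_j^2}{l-j}\le(m+1)A^2(2/l)^{1+2\alpha}.$$

Multiply over $l$, and use $m!\ge(m/e)^m$ and $(m+1)^{1+1/m}\le4m$. This gives $h^2<4mA^2(2e/m)^{1+2\alpha}$, so $m_h=O(h^{-1/\alpha})$. Now apply (a) with $h=\epsilon^{\alpha/(1+2\alpha)}$.

For part 3, an $h$-independent sequence has at most one point in each set of the cover. So $m_h\le Ah^{-D}$. Apply (a) with $h=\epsilon^{1/(D+2)}$.

For the lower bounds, let $m$ be the stated number of points; we may assume $m\ge2$. Apply Lemma 4.1 to $Q(m,w)$, $Q(m,m^{-\alpha})$ and $Q(m,m^{-1/D})$, respectively. The first set is within $w$ of a line. The second has $w_j\le m^{-\alpha}$ for $1\le j<m$, and $w_j=0$ for $j\ge m$. The third is covered by two sets when $h\ge2m^{-1/D}$, and by $2m\le2^{D+1}h^{-D}$ singletons otherwise. ∎

Taking $\beta=\sqrt\epsilon$ in part 1 shows that, for fixed $j$ and $w$, the worst-case size is $(1+o(1))w^2/\epsilon$.

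## 6 Conclusions

The bounds $\lceil1/\epsilon\rceil$ and $d+1$ are the two ends of a trade-off between the dimension of $P$ at resolution $h$ and the term $h^2/\epsilon$. We determined this trade-off up to a constant factor, and attained it with $O(1/\epsilon)$ passes over the input, the same order as in [BC1]. The optimality is over all sets obeying given bounds on the $m_h$. A particular set may have a much smaller core-set.

The algorithm needs only inner products, so it also applies in the feature space of a kernel. For example, take the Gaussian kernel $e^{-\|x-y\|^2/2}$ on the unit ball of $\mathbb R^D$. Truncating the Taylor series of $e^{\langle x,y\rangle}$ at degree $t$ puts every feature vector within $1/\sqrt{(t+1)!}$ of a subspace of dimension $\binom{t+D}{D}$. For fixed $D$, bound (b) then gives core-sets of size $O(\log^D(2/(\epsilon R)))$.

One gap remains. For sets within $\sqrt\epsilon\,R$ of a flat of fixed dimension at least 3, the worst-case size is $\Omega(\log\log(1/\epsilon))$ by Theorem 4.2 and $O(\log(1/\epsilon))$ by Corollary 5.1. We do not know the true order.
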